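# On a convergence rate for the Gradient Sampling method that does not depend on the largest curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** The Gradient Sampling method is usually seen as a nonsmooth extension of the Cauchy method, whose speed it can at best hope to match. We show that it can be arbitrarily faster. Suppose that the sampling radius is not reduced faster than the stationarity tolerance. Then the unmodified method converges linearly on all quadratics with Hessian at least $\mu I$, at a rate that does not depend on the largest eigenvalue. The same is true, almost surely and asymptotically, at nondegenerate minimizers of smooth functions and of finite max-functions whose pieces have comparable curvatures. The condition on the radius is sharp: whenever it fails, the dependence on the condition number returns.

**Keywords** nonsmooth optimization · gradient sampling · local convergence · ill-conditioning

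**Mathematics Subject Classification** 90C30 · 65K05

## 1 Introduction

The Gradient Sampling (GS) method [1,2] evaluates gradients at random points near the current iterate and searches along the negative of the shortest vector in their convex hull. Without sampling it reduces to steepest descent, the Cauchy method. When the curvatures range from $\mu$ to $M$, the latter typically needs a number of iterations proportional to $M/\mu$ for each digit of accuracy [3].

Helou, Santos and Simões [4] gave the first local analysis of GS, taking the behavior of the Cauchy method as the best case to be expected. For finite max-functions they obtained the reduction factor $1-\mu\gamma\beta(1-\beta)/(4M)$, where $\beta$ and $\gamma$ are line search parameters. It applies at iterations in which all active pieces are sampled within a very small radius; see also [5, Section 3.2]. Later, Gebken [6] bounded the distance to the minimizer at the iterations in which the radius is reduced. Nearly linear rates are known for other methods based on nearby gradients [7,8], and the growth condition behind [8] is studied further in [9]. We know of no rate, for GS or for these relatives, that is uniform in $M$.

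This paper asks whether GS really inherits the dependence on $M$ from the Cauchy method. The answer is decided by the factors $\theta_\epsilon$ and $\theta_\nu$ that reduce the sampling radius and the stationarity tolerance. If $\theta_\epsilon\ge\theta_\nu$, we prove a linear rate that counts every iteration and does not involve $M$ (Theorems 4.1 and 4.2). If $\theta_\epsilon<\theta_\nu$, which includes the choice recommended in [4], the factor can be $1-O(\mu/M)$ (Proposition 5.1).

Other ways of overcoming ill-conditioning are well known, such as conjugate gradients or step sizes tuned to the spectrum [10]. Moreover, $n+1$ gradients determine the minimizer of a quadratic. Our result is therefore not a new oracle complexity bound, and its constants grow very fast with the dimension. It shows that sampling alone removes the effect of the largest curvature, in a method that stores no gradients, builds no metric and knows nothing about the spectrum.

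Section 2 states the algorithm and the assumptions. Section 3 shows the mechanism in two variables. Section 4 proves the rate, Section 5 discusses the choice of parameters, and Section 6 concludes. We use the following notation:

- $\operatorname{co}\mathcal X$ is the convex hull of $\mathcal X$;
- $\|\cdot\|$ is the Euclidean or the induced norm, and $\mathcal B(x,\rho)$ is a closed ball;
- $\mathcal P_U$ is the orthogonal projection onto a subspace $U$;
- $w_S$ is the subvector of $w$ with indices in $S$, and $s_+=\max\{s,0\}$ for a scalar expression $s$.

## 2 GS algorithm

We minimize
$$f(x)=\max_{1\le i\le p}\phi_i(x),\qquad x\in\mathbb R^n,$$
where each $\phi_i$ is of class $C^2$ and $f$ is continuously differentiable on an open set $\mathcal D$ of full measure. The smooth case $p=1$ is allowed. The method is the nonnormalized version of [2], studied in [4], with the stopping test switched off.

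**Algorithm 1.**

**Step 0.** Take $x_0\in\mathcal D$, $m\ge n+1$, $\epsilon_0,\nu_0>0$ and $\theta_\epsilon,\theta_\nu,\beta,\gamma\in(0,1)$. For $k=0,1,\dots$, perform Steps 1–5.

**Step 1.** Put $x_{k,0}=x_k$ and draw $x_{k,1},\dots,x_{k,m}$ independently and uniformly from $\mathcal B(x_k,\epsilon_k)$.

**Step 2.** Let $g_k$ be the shortest vector in $\operatorname{co}\{\nabla f(x_{k,j}):0\le j\le m\}$.

**Step 3.** If $\|g_k\|\le\nu_k$, set $(x_{k+1},\epsilon_{k+1},\nu_{k+1})=(x_k,\theta_\epsilon\epsilon_k,\theta_\nu\nu_k)$ and skip Steps 4 and 5. Otherwise keep the radius and the tolerance.

**Step 4.** Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with $f(x_k-tg_k)<f(x_k)-\beta t\|g_k\|^2$.

**Step 5.** Take $x_{k+1}=x_k-t_kg_k$ if this point lies in $\mathcal D$. If it does not, take any $x_{k+1}\in\mathcal D$ within distance $\min\{t_k,\epsilon_k\}\|g_k\|$ of it that satisfies the same decrease condition.

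An iteration is *null* if the test in Step 3 succeeds, and *serious* otherwise. A *stage* consists of all the iterations that share one radius. We write $\mathcal F_k$ for the history before the $k$th sample is drawn. With probability one, either $f(x_k)\to-\infty$, or $\epsilon_k\to0$ and all cluster points of $\{x_k\}$ are Clarke stationary ([2], in the form given in [5, Theorem 3.1]).

Fix a point $x_*$, let $1,\dots,r$ be the indices active there, and put $a_i=\nabla\phi_i(x_*)$ and $H_i=\nabla^2\phi_i(x_*)$.

**Assumption 1** *The vectors $a_1,\dots,a_r$ are affinely independent, $r\le n$, and $\sum_i\lambda_i^*a_i=0$ for positive numbers $\lambda^*_i$ with sum one.*

The nonsmooth and smooth subspaces are $V=\operatorname{span}\{a_i-a_j\}$ and $U=V^\perp$. Each $a_i$ lies in $V$, and $d:=\dim U=n-r+1\ge1$. Let $A:U\to U$ be the restriction of $\mathcal P_U\sum_i\lambda_i^*H_i$ to $U$.

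**Assumption 2** *There are $\mu>0$, $\sigma\in(1-\beta,1]$ and $\chi\ge1$ such that $A\succeq\mu I$ and, for $i\le r$,*
$$u^TH_iu\ge\sigma\,u^TAu\quad(u\in U),\qquad \|\pi_i\|\le\chi,\quad\text{where }\pi_i:=A^{-1}\mathcal P_UH_i .$$

The last two conditions compare the pieces with their average. They put no upper bound on $A$. Both hold with $\sigma=\chi=1$ for every smooth function with $\nabla^2f(x_*)\succeq\mu I$, and for every $f(u,v)=h(u)+\max_ia_i^Tv$ on $U\times V$ with $\nabla^2h\succeq\mu I$. For any sum of a smooth and a polyhedral function one can take $\sigma=1$. We record that
$$\sum_i\lambda_i^*\pi_iu=u\quad(u\in U),\qquad\det(\pi_i|_U)\ge\sigma^d. \tag{1}$$

**Definition 2.1 (Uniform constant)** A positive constant is *uniform* if it depends only on $n,m,\beta,\gamma,\theta_\epsilon,\nu_0/\epsilon_0$, on $a_1,\dots,a_r$, and on $\mu,\sigma,\chi$. The letter $C$ denotes uniform constants that may change from line to line.

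## 3 Example

This section is only motivation. Let $f(\xi)=\frac12(\xi_1^2+M\xi_2^2)$ with $M$ large. At the point $(1,1/M)$, the Cauchy method with the line search of Step 4 accepts only step sizes below $4/M$.

Now suppose that the polygon spanned by the iterate $x$ and the sampled points lies in a half-plane $\xi_1\ge a+b\xi_2$, with $a>0$. Suppose also that it has an edge on the boundary line, and that this edge crosses the horizontal axis. For large $M$, Step 2 returns
$$g=\frac{aM}{M^2+b^2}\,(M,-b),\qquad\text{so that}\qquad\frac{g^T\nabla^2f\,g}{\|g\|^2}\le1+\frac{b^2}{M}.$$
The large curvature is invisible along $g$. This happens for a set of samples whose probability does not deteriorate as $M$ grows.

Sampling also creates a danger. At $x=(\xi_1,\xi_2)$ we have $\nabla f(x)^Tg/\|g\|^2=(\xi_1-b\xi_2)/a$, which can be arbitrarily large. When both eigenvalues are large, Step 4 may then accept a step that lowers $f$ but throws the iterate far away along the flatter axis. There the radius is relatively small, and GS may behave like the Cauchy method again. We must show that such excursions are rare and that the method recovers from them, for every spectrum.

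## 4 Convergence results

We begin with four lemmas on the subspace $U$. We identify it with $\mathbb R^d$ through an orthonormal basis in which $A=\operatorname{diag}(h_1,\dots,h_d)$, with $\mu\le h_1\le\dots\le h_d$. For a compact convex set $P\subset\mathbb R^d$, let $y=y(P)$ minimize $\|Ay\|$ over $P$. We always write $w=A^2y$, so that
$$w^T(y'-y)\ge0\quad\text{for all }y'\in P. \tag{2}$$

The first lemma extends the favorable situation of the example to any spectrum.

**Lemma 4.1** *Let $c\in(0,1)$ and $\Gamma>0$. There is a finite set $\mathcal E\subset(0,1]$, depending only on $d,c,\Gamma$, such that each $u\in\mathbb R^d$ admits an $\eta\in\mathcal E$ with the following property. If $\mathcal B(u,c\eta)\subset P\subset\mathcal B(u,\eta)$, then either $\mathcal B(0,c\eta/2)\subset P$, or $y=y(P)$ satisfies*
$$y\ne0\quad\text{and}\quad\|Ay\|^2\ge\Gamma\eta\|w\|. \tag{3}$$

*Proof* Put $\Gamma'=1+3\Gamma/c$, $q=c/(2\sqrt d\,\Gamma')$ and $\mathcal E=\{1,q,\dots,q^d\}$. The $d+1$ intervals $(c\eta/(2\sqrt d),\Gamma'\eta)$, $\eta\in\mathcal E$, are disjoint. Choose one that contains no $|u_i|$. Let $S$ and $\Lambda$ be the sets of indices for which $|u_i|$ is, respectively, below and above it. Then $\|u_S\|\le c\eta/2$, which gives the first alternative if $\Lambda=\emptyset$.

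Otherwise, $|y_i|\ge3\Gamma\eta/c$ for $i\in\Lambda$. Define $y'$ by $y'_\Lambda=u_\Lambda$ and $y'_S=-(c\eta/2)w_S/\|w_S\|$, with $y'_S=0$ if $w_S=0$. Then $y'\in P$. Since $w_iy_i\ge0$ for every $i$, (2) gives $0\le\eta\|w_\Lambda\|-(c\eta/2)\|w_S\|$. Hence $\|w\|\le3\|w_\Lambda\|/c$, and
$$\|Ay\|^2=\sum_i|w_i||y_i|\ge(3\Gamma\eta/c)\|w_\Lambda\|\ge\Gamma\eta\|w\|.\qquad\square$$

The length of an excursion will be bounded by a multiple of
$$Y(y):=\frac{\|A^2y\|^{3/2}}{y^TA^3y},\qquad Y(0):=0 .$$
The next lemma bounds a moment of this quantity independently of $A$. Its proof is a computation of Kac–Rice type; see [11] for the general technique.

**Lemma 4.2** *Fix a partition $J_1,\dots,J_r$ of $\{1,\dots,m\}$ into nonempty sets. Let $z_1,\dots,z_m$ be independent and uniformly distributed in a ball $\mathcal B(z_0,1)\subset\mathbb R^n$, and let $y=y(P)$ for $P=\sum_i\lambda_i^*\operatorname{co}\{\pi_iz_j:j\in J_i\}$. Then $\mathbb E\,Y(y)^{5/4}\le C$.*

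*Proof* For $j\in J_i$ put $q_j=\lambda_i^*\pi_iz_j$. These vectors are independent. By (1), their densities are bounded by a uniform constant.

Write $y=\sum_j\alpha_jq_j$, with convex weights on each $J_i$ and as few positive weights as possible. In each $J_i$ choose an index $j(i)$ of positive weight, and put $\bar q=\sum_iq_{j(i)}$. Let $D$ be the $d\times s$ matrix with one column $q_j-q_{j(i)}$ for each remaining index $j\in J_i$ of positive weight, $i\le r$. Then $y=\bar q+D\alpha$ with $\alpha\in(0,1)^s$. Minimality makes the columns of $D$ linearly independent, and (2) gives $D^TA^2y=0$. In particular, $s<d$ when $y\ne0$.

There are at most $3^m$ possible choices of indices. Fix one of them. The corresponding pair $(\bar q,D)$ has a density bounded by a uniform constant, and the columns of $D$ have norm at most $2\chi$. This density is thus at most $C$ times the standard Gaussian density of $D$.

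Let $F\ge0$ be continuous with compact support in $\mathbb R^d\setminus\{0\}$. When the fixed choice occurs, a linear change of variables shows that
$$F(y)=\lim_{\tau\to0}\frac{\det(D^TA^2D)}{(2\tau)^s}\int_{(0,1)^s}F(\bar q+D\alpha)\,\mathbf 1\{\|D^TA^2(\bar q+D\alpha)\|_\infty<\tau\}\,d\alpha .$$
Apply Fatou's lemma and integrate first with respect to $\bar q$. The contribution of this choice to $\mathbb EF(y)$ is then at most
$$C\liminf_{\tau\to0}\int F(y)\,(2\tau)^{-s}\,\mathbb E\big[\det(G^TA^2G)\,\mathbf 1\{\|G^Tw\|_\infty<\tau\}\big]\,dy,$$
where $G$ is a standard Gaussian $d\times s$ matrix.

Let $\Pi$ be the orthogonal projection onto $w^\perp$. Since $\Pi G$ and $G^Tw$ are independent, the factor multiplying $F(y)$ converges, boundedly on the support of $F$, to $(2\pi)^{-s/2}\|w\|^{-s}\,\mathbb E\det(G^T\Pi A^2\Pi G)$. With $h_S=\prod_{i\in S}h_i$, the Cauchy–Binet formula yields
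$$\mathbb E\det(G^T\Pi A^2\Pi G)=s!\sum_{|S|=s}h_S^2\det\Pi_{SS}=s!\sum_{|S|=s}h_S^2\,\frac{\|w_{S^c}\|^2}{\|w\|^2}.$$
Consequently, away from the origin, $y$ has a density bounded by
$$C\sum_{S\subsetneq\{1,\dots,d\}}h_S^2\,\frac{\|w_{S^c}\|^2}{\|w\|^{|S|+2}}. \tag{4}$$
Moreover, $y$ lies in a fixed cube of side $2\chi$.

Consider the term of one set $S$, and replace the variable $y_S$ by $\xi=w_S/\|w_{S^c}\|$. That term times $dy$ becomes $(1+\|\xi\|^2)^{-1-|S|/2}\,d\xi\,dy_{S^c}$, which no longer involves $A$. Since $|w_i|^{3/2}=h_i^3y_i^2\,|y_i|^{-1/2}\le y^TA^3y\,|y_i|^{-1/2}$, we also have
$$Y(y)\le(1+\|\xi\|^2)^{3/4}\sum_{i\notin S}|y_i|^{-1/2}.$$
The contribution of $S$ to $\mathbb E\,Y(y)^{5/4}$ is therefore at most
$$C\int_{\mathbb R^{|S|}}(1+\|\xi\|^2)^{-1/16-|S|/2}\,d\xi\ \int\Big(\sum_{i\notin S}|y_i|^{-1/2}\Big)^{5/4}dy_{S^c},$$
where the second integral is over a cube of side $2\chi$. Both integrals are bounded, whatever the center of the cube. $\square$

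To measure the recovery from an excursion, put $\omega=\frac23\big(1-\frac{1-\beta}{\sigma}\big)\in(0,1)$. A *move* is a passage from $u$ to $u'=u-tAy$ with $t>0$. Its *length* is $\ell=t\|Ay\|$, and it is *stable* if
$$t\,y^TA^3y\le(2-\omega)\|Ay\|^2 .$$
The function values are of no use as a measure of progress, because they depend on $h_d$. We use instead
$$\Psi_B(u):=\sum_{i=1}^d\big(\delta^i|u_i|-B\big)_+,\qquad B\ge0,\qquad\delta:=\frac{\omega}{96}\sqrt{\frac{\omega}{4d}} .$$
These functions depend on the order of the eigenvalues, but not on their sizes. They are $1$-Lipschitz in $u$, and convex and nonincreasing in $B$.

**Lemma 4.3** *Consider a move with $\|y-u\|\le\rho$, where $\rho>0$.*

*i) If $B\ge\rho/\delta$, and the move is stable or has $\ell\le B/4$, then $\Psi_B(u')\le\Psi_B(u)$.*

*ii) If the move is stable and $\ell\ge\rho\,\delta^{-d-1}$, then $\Psi_0(u')\le\Psi_0(u)-\rho$.*

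*Proof* Let $I=\{i:th_i\le2-\omega/2\}$. For $i\in I$ we have $|1-th_i|\le1-\omega th_i/4$, so
$$|u'_i|\le|u_i|-th_i\big(\omega|u_i|/4-\rho\big). \tag{5}$$
Hence $|u_i'|\le\max\{|u_i|,4\rho/\omega\}$ and $|u'_i|\le|u_i|+2\rho$. In particular, no term of $\Psi_B$ with $i\in I$ increases when $B\ge\rho/\delta$. For $i\notin I$ we have $th_i>1$, so $|y_i|\le\ell$ and $|u_i'|\le2\ell+\rho$. This proves i) when $\ell\le B/4$.

In all remaining cases the move is stable and $\ell\ge\rho/(4\delta)$. Stability gives
$$\sum_{i\notin I}h_i^2y_i^2\le\frac{2-\omega}{2-\omega/2}\|Ay\|^2\le(1-\omega/4)\|Ay\|^2 .$$
So some $j\in I$ has $th_j|y_j|\ge\ell\sqrt{\omega/(4d)}$. By (5),
$$|u_j'|\le|u_j|-24\delta\ell+3\rho\le|u_j|-12\delta\ell .$$
Every $i\notin I$ exceeds $j$ and has $|u_i'|\le3\ell$. Therefore
$$\delta^j|u_j'|+\sum_{i\notin I}\delta^i|u_i'|\le\delta^j|u_j|-6\delta^{j+1}\ell .$$
Since $s\mapsto(s-B)_+$ is nondecreasing and superadditive on $[0,\infty)$, this proves i). It also gives $\Psi_0(u')\le\Psi_0(u)-6\delta^{d+1}\ell+2\rho$, which proves ii). $\square$

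Favorable samples are rare, so no single $\Psi_B$ need decrease on average. We combine $d+1$ of them over blocks of iterations, in the spirit of the state-dependent drift criteria of [12].

**Lemma 4.4** *Given $B_0,Q>0$ and $\kappa\in(0,1)$, there are $\zeta,C'>0$, depending only on $d,B_0,Q,\kappa$, with the following property. Let $(u_k,Z_k)$ be an adapted process and $T$ a stopping time, with $Z_k\ge0$ for $k<T$. Put $\Phi_B(k)=\Psi_B(u_k)+2Z_k$. Suppose that, for every $k$, on the event $\{T>k\}$:*

*a) there is $Y_k\ge0$ with $\mathbb E[Y_k^{5/4}\mid\mathcal F_k]\le Q$ such that either $T=k+1$ or*
$$\Phi_B(k+1)\le\Phi_B(k)+Y_k\mathbf 1\{Y_k>B/4\}+\zeta\quad\text{for all }B\ge B_0;$$

*b) with conditional probability at least $\kappa$, either $T=k+1$ or*
$$\Phi_0(k+1)\le\Phi_0(k)-\kappa\quad\text{and}\quad\Phi_B(k+1)\le\Phi_B(k)+\zeta\ \text{ for all }B\ge B_0 .$$

*Then $\mathbb E[T-k\mid\mathcal F_k]\le C'(1+\Phi_0(k))$ on $\{T>k\}$.*

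*Proof* For $l=1,\dots,d+1$ define successively
$$N_l=\lceil(2dB_{l-1}+3)/\kappa\rceil,\qquad E_l=2N_l\kappa^{-N_l},$$
and $B_l>B_{l-1}$ so large that $E_lQ(4/B_l)^{1/4}\le1/(2d+2)$. Choose $\zeta$ with $E_l\zeta\le1/(2d+2)$ for all $l$. Let
$$W_l(k)=E_l\big(1+\Phi_{B_l}(k)\big)\mathbf 1\{k<T\},\qquad W=\sum_lW_l .$$
By a), the positive parts of the increments of $W_1,\dots,W_{d+1}$ in one iteration have total conditional mean at most one.

At a time $k<T$, choose $l$ such that none of the $d$ numbers $\delta^i|u_{k,i}|$ lies in $(2B_{l-1},2B_l]$. A comparison term by term gives
$$\Phi_0(k)+\Phi_{2B_l}(k)\le2\Phi_{B_l}(k)+2dB_{l-1}.$$
With conditional probability at least $\kappa^{N_l}$, the event in b) occurs at every iteration up to time $\min\{k+N_l,T\}$. We claim that $W_l$ then drops by at least $E_l$ between the times $k$ and $k+N_l$. This is clear if $T\le k+N_l$. If not, convexity in $B$ gives
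$$\begin{aligned}2\Phi_{B_l}(k+N_l)&\le\Phi_0(k+N_l)+\Phi_{2B_l}(k+N_l)\\&\le2\Phi_{B_l}(k)+2dB_{l-1}-\kappa N_l+\zeta N_l\le2\Phi_{B_l}(k)-2 .\end{aligned}$$
It follows that $\mathbb E[W(k+N_l)-W(k)\mid\mathcal F_k]\le N_l-E_l\kappa^{N_l}=-N_l$.

Concatenate such blocks until $T$ is reached. Since $W\ge0$, their expected total length is at most $W(k)\le(1+\Phi_0(k))\sum_lE_l$. $\square$

We now turn to Algorithm 1. For the rest of this section, Assumptions 1 and 2 hold and $\theta_\epsilon\ge\theta_\nu$, so that $\nu_k\le(\nu_0/\epsilon_0)\epsilon_k$. We normalize $x_*=0$ and $f(0)=0$. When discussing one iteration, we drop the index $k$ and mark the next iterate with a superscript $+$.

Put $L=1+\max_i\|a_i\|$ and $\lambda_{\min}=\min_i\lambda_i^*$. By Assumption 1, there are a uniform $c_0\in(0,1]$ and vectors $e_i\in V$ with $\|e_i\|\le1$ such that
$$\max_ia_i^Tv\ge c_0\|v\|\quad(v\in V),\qquad(a_i-a_j)^Te_i\ge c_0\quad(j\ne i),$$
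and such that the convex hull of any proper subset of the $a_i$ has distance at least $2c_0$ from the origin.

Near the origin, each point of $\mathcal D$ has exactly one active index, which is at most $r$. Let $J_i$ be the set of $j\in\{0,\dots,m\}$ such that $i$ is active at $x_{k,j}$. We call the sample *complete* if all the $J_i$ are nonempty; this is the hypothesis $H_\phi$ of [4]. If $\|x\|+\epsilon$ is small, an incomplete sample gives $\|g\|\ge c_0>\nu$.

**Lemma 4.5** *There is a uniform $C_0$ such that $\|x\|\le C_0\epsilon$ at every null iteration for which $\|x\|+\epsilon$ is sufficiently small.*

*Proof* Put $s=\|x\|+\epsilon$. The sample is complete, so $|\phi_i(x)-\phi_j(x)|\le2L\epsilon$ for $i,j\le r$. Linearizing at the origin and averaging over $j$ with the weights $\lambda_j^*$, we get $c_0\|\mathcal P_Vx\|\le2L\epsilon+o(s)$.

Since $g=O(s)$, affine independence shows that the total weight of $J_i$ in $g$ is $\lambda_i^*+O(s)$. Thus $A^{-1}\mathcal P_Ug=\sum_i\lambda_i^*\pi_i\bar x_i+o(s)$ for some points $\bar x_i\in\mathcal B(x,\epsilon)$. By (1),
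$$\|\mathcal P_Ux\|\le\nu/\mu+\chi(\epsilon+\|\mathcal P_Vx\|)+o(s).$$
So $\|x\|\le C\epsilon+o(\|x\|+\epsilon)$, and the result follows. $\square$

Within a stage we use the scaled variables
$$z_j=\frac{x_{k,j}}{\epsilon},\qquad u=\mathcal P_Uz_0,\qquad v=\mathcal P_Vz_0,\qquad Z=\frac{2f(x)}{\beta c_0\epsilon},$$
and the uniform constants $\bar Z=2LC_0/(\beta c_0\theta_\epsilon)$ and $\rho=\chi(\bar Z+2)$. Given $K>0$, call an iterate *admissible* if $\|z_0\|\le K$ and $0\le Z\le\bar Z$.

From now on, $o(1)$ denotes a quantity that tends to zero with $\epsilon$, uniformly over admissible iterates and their samples, for fixed $f$ and $K$. How small $\epsilon$ must be may depend on $f$ and $K$. This will not affect the rate.

For bounded $z$ we have $\phi_i(\epsilon z)/\epsilon=a_i^T\mathcal P_Vz+o(1)$. Hence $\|v\|\le Z+1$ whenever $z_0$ stays in a bounded set and $\epsilon$ is small. For an incomplete sample, Steps 4 and 5 and the bound $\|g\|\ge c_0$ give
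$$\|z_0^+-z_0\|\le2t\|g\|/\epsilon\le Z-Z^+ . \tag{6}$$
For a complete sample, define
$$P=\sum_i\lambda_i^*\operatorname{co}\{\pi_iz_j:j\in J_i\},\qquad y=y(P),\qquad s_i=\max_{j\in J_i}w^T\pi_i(z_0-z_j).$$
By (1), $P\subset\mathcal B(u,\chi\max_j\|z_j-u\|)\subset\mathcal B(u,\rho)$ at an admissible iterate.

**Lemma 4.6** *At an admissible iterate with a complete sample, the following hold.*

*i) $g=\epsilon(Ay+o(1))$. If the iteration is serious, then $z_0^+=z_0-tAy+o(1)$.*

*ii) For fixed $\eta>0$ and small $\epsilon$, if $\mathcal B(0,\eta)\subset P$, then $g=0$.*

*iii) Uniformly in $t\in(0,1]$ and $i\le r$,*
$$\frac{\phi_i(x-tg)-\phi_i(x)+\beta t\|g\|^2}{t\epsilon^2}=\frac t2(Ay)^TH_iAy-(1-\beta)\|Ay\|^2-s_i+o(1).$$

*Proof* Let $\mathcal G$ be the convex hull in Step 2, and recall that $\nabla\phi_i(\epsilon z_j)=a_i+\epsilon(H_iz_j+o(1))$. A point $y'\in P$ is given by convex weights on each $J_i$. Averaging the gradients with these weights gives $r$ vectors whose $V$-components are $a_i+O(\epsilon)$. By Assumption 1, some convex combination of them, with coefficients $\lambda_i^*+O(\epsilon)$, has zero $V$-component. Thus
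$$\text{for each }y'\in P,\ \text{ the set }\mathcal G\cap U\text{ contains a vector }\epsilon(Ay'+o(1)). \tag{7}$$
Under the hypothesis of ii), the support function of $\mathcal G\cap U$ is therefore positive on all unit vectors of $U$, and so $0\in\mathcal G$.

By (7), $\|g\|\le\epsilon(\|Ay\|+o(1))=O(\epsilon)$. The total weight of $J_i$ in $g$ is then $\lambda_i^*+O(\epsilon)>0$, and $\mathcal P_Ug=\epsilon(Ay'+o(1))$ for some $y'\in P$. By (2), $\|Ay'\|^2\ge\|Ay\|^2+\|Ay'-Ay\|^2$. Hence $\|\mathcal P_Vg/\epsilon\|^2+\|Ay'-Ay\|^2=o(1)$. This proves i), because the perturbation in Step 5 is $O(\epsilon^2)$.

Since each $J_i$ has positive weight, the optimality of $g$ gives $\min_{j\in J_i}\nabla\phi_i(\epsilon z_j)^Tg=\|g\|^2$. Therefore
$$\nabla\phi_i(x)^Tg=\|g\|^2+\max_{j\in J_i}[\nabla\phi_i(x)-\nabla\phi_i(\epsilon z_j)]^Tg=\epsilon^2\big(\|Ay\|^2+s_i+o(1)\big).$$
Taylor's formula now gives iii). $\square$

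A serious iteration with a complete sample is thus, up to $o(1)$, the move $u'=u-tAy$. For the accepted $t$ and the index $i$ with $0\in J_i$, the left-hand side in iii) is negative. Recall that $2(1-\beta)/\sigma=2-3\omega$. If $\|Ay\|$ exceeds any fixed positive number and $\epsilon$ is small, Assumption 2 then gives
$$t\,y^TA^3y\le(2-2\omega)\|Ay\|^2+2s_i/\sigma\qquad(0\in J_i). \tag{8}$$
We now fix the uniform constant
$$\Gamma=\max\left\{\frac2{\sigma\omega},\ \frac4{1-\beta},\ \frac{\delta^{-d-1}}{\min\{\mu,\gamma\lambda_{\min}(1-\beta)\}}\right\}.$$

**Lemma 4.7** *Fix $\eta>0$ and let $\epsilon$ be small. Consider a serious iteration at an admissible iterate with a complete sample. Suppose that $\|y-u\|\le\eta$, that $\chi\|z_j-z_0\|\le\eta$ for all $j$, and that (3) holds. Then the move is stable and $\Psi_0(u^+)\le\Psi_0(u)-\eta/2$.*

*Proof* By (3), $|s_i|\le\eta\|w\|\le\|Ay\|^2/\Gamma$ for all $i$. Also $\|Ay\|^2\le\|w\|\|y\|$, so $\|y\|\ge\Gamma\eta$ and $\|Ay\|\ge\mu\Gamma\eta$. Stability follows from (8).

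All the $H_i$ are positive definite on $U$, so $(Ay)^TH_iAy\le y^TA^3y/\lambda_{\min}$. By Lemma 4.6 iii), every $t\in(0,1]$ with $t\le\lambda_{\min}(1-\beta)\|Ay\|^2/y^TA^3y$ passes the test in Step 4. Using $y^TA^3y\le\|Ay\|\|w\|$, we obtain
$$\ell\ge\min\left\{\|Ay\|,\ \gamma\lambda_{\min}(1-\beta)\frac{\|Ay\|^2}{\|w\|}\right\}\ge\eta\,\delta^{-d-1}.$$
It remains to apply Lemma 4.3 ii), with $\eta$ in place of $\rho$, and Lemma 4.6 i). $\square$

Call a stage *regular* if its first iterate satisfies $\|z_0\|\le C_0/\theta_\epsilon$ and $f(x)\ge0$. We follow a regular stage until a null iteration occurs or $f$ becomes negative, and we let $T$ be the number of iterations performed.

**Lemma 4.8** *There is $K$, depending on $f$, such that in every regular stage with small $\epsilon$ all iterates before time $T$ are admissible.*

*Proof* We have $0\le Z\le\bar Z$ before time $T$, because $f$ does not increase. Put
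$$K_1=\rho(1+\Gamma h_d/\mu),\qquad K_2=\max\{C_0/\theta_\epsilon,\ K_1+h_d(K_1+\rho)+1\},$$
and $K=\delta^{-d}(K_2+\bar Z)+\bar Z+1$. We show by induction that the iterates are admissible and satisfy $\Psi_0(u)+Z\le K_2+\bar Z$. This holds for the first one.

For an incomplete sample, (6) shows that $\Psi_0(u)+Z$ does not increase. For a complete sample with $\|u\|\le K_1$, Lemma 4.6 i) gives $\Psi_0(u^+)\le\|u^+\|\le K_2$. For a complete sample with $\|u\|>K_1$, we have $\|Ay\|^2/\|w\|\ge\mu\|y\|/h_d\ge\Gamma\rho$. Lemma 4.7 with $\eta=\rho$ then shows that $\Psi_0$ decreases. The inequality is thus preserved, and $\|u^+\|\le\delta^{-d}(K_2+\bar Z)$.

Finally, $z_0^+$ is bounded independently of $\epsilon$, by (6) or Lemma 4.6 i). Hence $\|v^+\|\le\bar Z+1$ and $\|z_0^+\|\le K$. $\square$

We fix this $K$ and bound the length of a stage. The proof places the sampled points in small balls inside the regions where the pieces are active, a device also used in [13]. It distinguishes iterates near to and far from $U$, in analogy with the tangent and normal regions of [7].

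**Lemma 4.9** *There is a uniform $C_1$ such that, conditionally on the history at the start of a regular stage with small $\epsilon$, we have $\mathbb E\,T\le C_1$. Moreover, $\mathbb E\,T^2$ is bounded by a constant that may depend on $f$.*

*Proof* We verify a) and b) of Lemma 4.4 with $B_0=\rho/\delta$ and with uniform $Q$ and $\kappa$, for any fixed $\zeta>0$ and all small $\epsilon$.

*Condition a).* For an incomplete sample, (6) gives
$$\Phi_B^+\le\Phi_B-(Z-Z^+)\quad\text{for all }B\ge0 . \tag{9}$$
Now consider a serious iteration with a complete sample. If $\|Ay\|\le\zeta/2$, then $\|u^+-u\|\le\zeta$. If the move is stable, Lemma 4.3 i) applies. In both cases $\Phi_B^+\le\Phi_B+\zeta$ for $B\ge B_0$.

In the remaining case, (8) gives $\omega\|Ay\|^2<2s_i/\sigma$, where $0\in J_i$. Since $s_i\le\chi\|w\|$, both $\|Ay\|^2$ and $t\,y^TA^3y$ are at most $C\|w\|$. Hence $\ell\le CY(y)$.

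Furthermore $s_i>0$, and $y$ minimizes $y'\mapsto w^Ty'$ on $P$. So $z_0$ has weight zero in $y$. This means that $y$ is one of the minimizers considered in Lemma 4.2, namely the one for the partition formed by the sets $J_1\setminus\{0\},\dots,J_r\setminus\{0\}$. Let $Y_k$ be $C$ times the largest value of $Y$ over the minimizers of all partitions. There are at most $r^m$ partitions, so Lemma 4.2 gives a uniform $Q$. Lemma 4.3 i) and the Lipschitz property of $\Psi_B$ now give a).

*A favorable configuration.* Let $b_1,\dots,b_{d+1}\in U$ be the vertices of a regular simplex centered at the origin, with $\|b_j\|=1/(4\chi)$. By (1) and $\|\pi_1\|\le\chi$, the set $\lambda_1^*\operatorname{co}\{\pi_1b_j\}$ contains a ball $\mathcal B(0,3c_1)$ of $U$, with $c_1\le1/4$ uniform. Put $c_2=c_1/\chi$ and $c=c_0c_2/(4L)$. Since $d+r=n+1\le m$, we can define
$$o_j=b_j+c_2e_1\ \ (j\le d+1),\qquad o_{d+i}=c_2e_i\ \ (2\le i\le r),\qquad o_j=c_2e_1\ \ (n+1<j\le m).$$
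Take $\mathcal E$ and $\eta\in\mathcal E$ from Lemma 4.1, applied to $c$, $\Gamma$ and the current $u$. Let $\eta_0=\min\mathcal E$.

*Condition b) when $\|v\|\le c\eta$.* Consider the event that $\|z_j-u-\eta o_j\|\le c\eta$ for all $j\ge1$. These inequalities imply $\|z_j-u\|\le3\eta/(4\chi)$ and $\|z_j-z_0\|\le\eta/\chi\le1$. The event therefore has probability $(c\eta)^{nm}$, and on it $P\subset\mathcal B(u,\eta)$.

If $o_j$ involves $e_i$, then $(a_i-a_{i'})^Tz_j\ge\eta c_0c_2/2$ for all $i'\neq i$, so $j\in J_i$. The sample is thus complete. Each point of $u+\eta\lambda_1^*\operatorname{co}\{\pi_1b_j\}$ is within distance $\chi(c_2+c)\eta\le2c_1\eta$ of $P$. Since $P$ is convex, it contains $\mathcal B(u,c_1\eta)\supset\mathcal B(u,c\eta)$.

In the first alternative of Lemma 4.1, the iteration is null by Lemma 4.6 ii). In the second, either it is null, or Lemmas 4.7 and 4.3 i) give $\Phi_0^+\le\Phi_0-\eta_0/2$ and $\Phi_B^+\le\Phi_B+\zeta$ for $B\ge B_0$.

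*Condition b) when $\|v\|>c\eta$.* Put $\tau=c_0c\eta_0/8$ and $S=\{i\le r:f(x)-\phi_i(x)\le\tau\epsilon\}$. This is a proper subset of $\{1,\dots,r\}$, because
$$\sum_i\lambda_i^*\,\frac{f(x)-\phi_i(x)}{\epsilon}=\max_ia_i^Tv+o(1)>\tau .$$
For $i\in S$, $i'\ne i$ and $z\in\mathcal B(z_0+e_i/2,c)$, we have
$$\frac{\phi_i(\epsilon z)-\phi_{i'}(\epsilon z)}{\epsilon}\ge-\tau+\frac{c_0}2-2Lc-o(1)>0 .$$
So, with probability at least $c^{nm}$, the indices with $J_i\ne\emptyset$ are exactly those in $S$. In that event $c_0\le\|g\|\le L$.

Let $0<t\le\tau\epsilon/(2L^2)$. For $i\in S$, we have $\nabla\phi_i^Tg\ge\|g\|^2-o(1)>\beta\|g\|^2$ on the segment from $x$ to $x-tg$. For $i\notin S$,
$$\phi_i(x-tg)\le f(x)-\tau\epsilon+tL^2<f(x)-\beta t\|g\|^2 .$$
Hence $t$ passes the test in Step 4. By (6), $Z-Z^+\ge\gamma\tau c_0/L^2$, and (9) applies.

Thus b) holds with $\kappa=\min\{(c\eta_0)^{nm},\eta_0/2,\gamma\tau c_0/L^2\}$. At the start of the stage, $\Phi_0\le C_0/\theta_\epsilon+2\bar Z$, and Lemma 4.4 gives $\mathbb E\,T\le C_1$. At all later times before $T$, $\Phi_0\le K+2\bar Z$. Lemma 4.4 and the inequality $T^2\le2\sum_{k<T}(T-k)$ then give $\mathbb E\,T^2\le2C'(1+K+2\bar Z)C_1$. $\square$

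We can now prove the main result.

**Theorem 4.1** *Suppose that Assumptions 1 and 2 hold and that $\theta_\epsilon\ge\theta_\nu$. There is a uniform constant $R\in(0,1)$ such that, almost surely on the event $\{x_k\to x_*\}$, Algorithm 1 satisfies*
$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le R\qquad\text{and}\qquad\limsup_{k\to\infty}\,[f(x_k)-f(x_*)]^{1/k}\le R .$$
*In particular, $R$ does not depend on any upper bound for the Hessians $H_i$.*

*Proof* Let $k_l$ be the first iteration with radius $\theta_\epsilon^l\epsilon_0$. For $l$ large enough that the preceding lemmas apply, let $T_l$ be the time $T$ of that stage if $k_l<\infty$ and the stage is regular. In all other cases let $T_l=0$. Then $T_l$ is $\mathcal F_{k_{l+1}}$-measurable, $\mathbb E[T_l\mid\mathcal F_{k_l}]\le C_1$, and $\sup_l\mathbb E\,T_l^2<\infty$. The strong law for martingale differences gives $\limsup_l\,l^{-1}\sum_{j<l}T_j\le C_1$ almost surely.

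On the event $\{x_k\to0\}$ we have $f(x_k)\ge0$ for all $k$ and, almost surely, $\epsilon_k\to0$. By Lemma 4.5, all late stages are regular, and for them $T_l=k_{l+1}-k_l$. Hence $\limsup_lk_l/l\le C_1$. By Lemma 4.8, $\|x_k\|\le K\epsilon_0\theta_\epsilon^l$ for $k_l\le k<k_{l+1}$ and large $l$. This proves the first inequality with $R=\theta_\epsilon^{1/C_1}$. The second follows because $f(x_k)\le L\|x_k\|$ for large $k$. $\square$

If $f$ is convex, $x_*$ is its only minimizer, and the event in the theorem has probability one by the global result quoted in Section 2. For quadratics the bound is also nonasymptotic, so the largest eigenvalue cannot hide in a long transient.

**Theorem 4.2** *Let $f(x)=\frac12x^TAx$ with $A\succeq\mu I$, and let $\theta_\epsilon\ge\theta_\nu$. For every $x_0$ and $\tau\in(0,1)$, the expected number of iterations until $\|x_k\|\le\tau\epsilon_0$ is at most*
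$$C\left(1+\frac{\|x_0\|}{\epsilon_0}+\log\frac1\tau\right),$$
*where $C$ depends only on $n,m,\beta,\gamma,\theta_\epsilon,\nu_0/\epsilon_0$ and $\mu$.*

*Proof* Here $r=1$, $v=0$ and $\pi_1=I$. Every sample is complete, and Step 5 never perturbs. The statements of Lemma 4.6 hold for all $x$ and $\epsilon$, with no error terms. So Lemma 4.7 and the verification of a) and b) in Lemma 4.9 are valid at every iteration, with $Z\equiv0$ and $\rho=1$.

By Lemma 4.4, a stage that starts at $x$ has expected length at most $C(1+\|x\|/\epsilon)$. It ends with $\|x\|\le\epsilon+\nu/\mu\le C\epsilon$. Every stage after the first therefore has expected length at most $C$, and $C(1+\log(1/\tau))$ stages suffice. $\square$

## 5 Practical implications

The analysis in [4] leads to the rule $\theta_\epsilon<\theta_\nu^2$, under which GS imitates the Cauchy method. The next result shows that it then imitates the weakness of that method too, and that the condition $\theta_\epsilon\ge\theta_\nu$ in our theorems cannot be relaxed.

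**Proposition 5.1** *Suppose that $\theta_\epsilon<\theta_\nu$. There are constants $0<q_1<1<q_2$ and $C_2$, depending only on $\beta$ and $\gamma$, with the following property. Let $f(\xi)=\frac12(\xi_1^2+M\xi_2^2)$, where $M=\gamma^{-N-1/2}$ and $N$ is a sufficiently large integer. Let $x_0=(\xi_1,\xi_2)$ be sufficiently close to the origin, with $q_1\le|M\xi_2/\xi_1|\le q_2$. Then, for every realization of the samples,*
$$\|x_k\|\ge(1-C_2/M)^k\,|\xi_1|\quad\text{for all }k .$$
*The same bound holds for the Cauchy method with the line search of Step 4.*

*Proof* Put
$$q_a=\sqrt{\gamma(1-\beta)/2},\quad q_b=\beta^{-1/2},\quad q_1=q_a(1-\sqrt\gamma)/2,\quad q_2=2q_b(1+q_1^{-2}).$$
We show that the ratio $q=|\partial_2f/\partial_1f|$ at the iterates stays in $[q_1,q_2]$. Only serious iterations matter. In this proof, $o(1)$ denotes a quantity that becomes arbitrarily small, uniformly in $k$, when first $M$ is taken large and then $\|x_0\|$ small.

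At a serious iteration, $\nu_k\le\|\nabla f(x_k)\|\le\sqrt{2Mf(x_0)}$. Since $\theta_\epsilon<\theta_\nu$, this forces $M\epsilon_k/\nu_k=o(1)$. Thus $\|g_k-\nabla f(x_k)\|\le M\epsilon_k=o(1)\|\nabla f(x_k)\|$. If $q\in[q_1,q_2]$, each component of $g_k$ is $1+o(1)$ times the corresponding component of $\nabla f(x_k)$.

The test in Step 4 then reads $t<(2(1-\beta)+o(1))(1+q^2)/(1+Mq^2)$. So $s=Mt_k$ satisfies
$$2\gamma(1-\beta)(1+q^{-2})-o(1)\le s\le2(1-\beta)(1+q^{-2})+o(1),$$
and the next ratio is $q^+=q\,(|1-s|+o(1))$. Since $s$ is an odd power of $\sqrt\gamma$, we also have $|1-s|\ge1-\sqrt\gamma$.

If $q\le q_a$, then $s\ge3$ and $q^+\ge q$. If $q>q_a$, then $q^+\ge q_1$. If $q\ge q_b$, then $2\gamma(1-\beta)-o(1)\le s\le2-2\beta^2+o(1)$, and so $q^+\le q$. If $q<q_b$, then $q^+\le q_2$. The interval is therefore invariant.

It follows that $t_k\le2(1+q_1^{-2})/M$. A serious iteration multiplies the first coordinate by $1-(1+o(1))t_k$, so the bound holds with $C_2=4(1+q_1^{-2})$. The Cauchy method is the case $g_k=\nabla f(x_k)$. $\square$

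On these functions and starting points, GS thus needs at least a multiple of $M$ iterations per digit when $\theta_\epsilon<\theta_\nu$. When $\theta_\epsilon\ge\theta_\nu$, it needs a number that stays bounded as $M\to\infty$. The benefit of sampling comes from keeping the radius comparable to the distance to the solution.

There is also a consequence for scaling. Multiplying a strictly convex quadratic by any constant of size at least $1/\mu$ allows us to take $\mu=1$ in Theorem 4.2, and the bound is the same however much the constant is overestimated. Our bounds count iterations, and hence gradient evaluations and quadratic subproblems. They do not count the function evaluations in the backtracking, whose number may still grow with $M$.

## 6 Conclusions

The speed of the Cauchy method is not a ceiling for Gradient Sampling. Over the class described by Assumptions 1 and 2, the unmodified method has a linear rate independent of the largest curvature if and only if $\theta_\epsilon\ge\theta_\nu$. A favorable sample cancels the stiff components of the gradient, and the excursions caused by unfavorable samples have a moment of order greater than one that is bounded for all spectra.

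The result has two limitations. First, the constant produced by Lemma 4.4 is an iterated exponential in $\dim U$. The theorems therefore establish the phenomenon without predicting the condition numbers at which it becomes visible. Second, for nonsmooth functions we require $\sigma>1-\beta$, and the rate depends on $\chi$. We have not determined the true dependence on the dimension, nor what happens when the active pieces have very different curvatures.
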